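# Sharp Local Bounds on the Value of Sequential Updating in Poisson EM Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— The SAGE algorithms for emission tomography differ from the EM algorithm in two ways: they update pixels sequentially, and they can use less informative hidden data. We ask what the first change is worth by itself. We keep the classical hidden data, cycle through $K$ groups of the $p$ pixels, and compare the linearized iteration with ML-EM at a positive, nondegenerate maximizer of the unpenalized Poisson likelihood. The system matrix, background and ordering are arbitrary.**

**In the limit of slow EM convergence, sequential updating loses at most a factor $1+1/(4\pi^2)\approx1.025$, and loses nothing if $K\le19$. Its possible gain is unbounded but grows very slowly. For $K\ge13$, the largest gain in the number of iterations needed for relative error $e^{-\ell}$ has order $\min(p,\ell)^\alpha$, where**

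$$\alpha=\frac2\pi\arctan\frac{\cot(\pi/13)}{25}=0.1024\ldots$$

**Both results are sharp. They follow from an isoperimetric inequality applied to each detector, and the exponent is determined by the regular 13-gon.**

## I. Introduction

The ML-EM algorithm for Poisson data [3] is simple but slow. Fessler and Hero [1] introduced the space-alternating generalized EM (SAGE) method and derived two sequential alternatives to it. ML-SAGE-1, which is the unpenalized case of an algorithm of Abdalla and Kay [4], keeps the classical hidden data and repeats the E-step after each pixel. ML-SAGE-2 also makes the hidden data less informative; see also [2].

The experiments reported in [1] found little difference between ML-SAGE-1 and ML-EM on ill-conditioned problems. Is this a feature of those experiments, or a law of the Poisson model? Could some other scanner, or a better pixel ordering, make sequential updating much better or much worse?

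Existing theory does not settle this. Meng [5] derived rate matrices for EM variants with repeated E-steps and showed by example that intuition about their speed is unreliable. For general positive definite systems, the triangular truncation bound of Oswald [6], [7] allows a sweep to lose a factor of order $\log^2p$ against a simultaneous step. Sun and Ye [8] showed that exact coordinate updates can lose a factor of order $p$; see also [9]. The Xu–Zikatanov identity and its recent extension by Park [10] give the contraction of one sweep exactly, as the value of a problem-dependent variational problem. For Poisson data, nonnegativity of the Hessian easily gives a crude constant bound on the loss, and a trace argument bounds the gain by $O(p)$. We know of no sharp bound in either direction.

We obtain both from one observation. Each detector turns a perturbation of the image into a polygonal path in the complex plane. The skew part of the sweep measures the area of that path, and for slowly converging perturbations the paths are nearly closed on average. An isoperimetric inequality then confines the relevant quadratic form to an explicit convex polygon, up to a small error. The smallest disc containing this polygon and tangent to the imaginary axis at the origin gives the loss. The smallest sector containing it gives the gain.

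Several tools are borrowed. The path inequality in Appendix A is of discrete Wirtinger type, as in [11], [12]. The conversion of a sector angle into an exponent in Appendix B follows the idea of the Keldysh–Lidskii theorem [13]. The Hessian in Section III is the equicorrelated matrix of [8], [9].

Section II states the results and proves the upper bounds from three lemmas, which are established in the appendices. Sections III and IV construct the extremal problems. Section III also gives a consequence for ML-SAGE-2.

## II. The Sequential Algorithm

### A. Problem

We observe counts $y_n$ of independent Poisson variables with means

$$\bar y_n(\lambda)=\sum_{k=1}^pa_{nk}\lambda_k+r_n,\qquad a_{nk}\ge0,\quad r_n\ge0 .$$

Assume that $a_{\cdot k}=\sum_na_{nk}>0$, and discard any detector whose mean is identically zero. The log-likelihood is $\Phi(\lambda)=\sum_n(y_n\log\bar y_n-\bar y_n)$.

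*Definition 1:* A problem is *regular* if $\Phi$ has a maximizer $\hat\lambda$ with positive entries at which $\mathbf H=-\nabla^2\Phi(\hat\lambda)$ is positive definite.

Zero pixels are discussed in Section II-G. We write $'$ for transpose, $*$ for conjugate transpose, $\rho$ for spectral radius, $W$ for numerical range, and $\mathrm i=\sqrt{-1}$.

### B. Algorithm

Partition the pixels into nonempty index sets $S^1,\dots,S^K$. One iteration is the following sweep.

**Sequential algorithm with classical hidden data**

> For $j=1,\dots,K$:
>
> 1) Compute $e_k=\sum_na_{nk}y_n/\bar y_n(\lambda)$ for $k\in S^j$, using the current $\lambda$.
> 2) Set $\lambda_k:=\lambda_ke_k/a_{\cdot k}$ for $k\in S^j$.

The case $K=1$ is ML-EM, and $K=p$ is ML-SAGE-1. The subscript SAGE refers to this sweep unless stated otherwise.

### C. Linearization

Let $\mathbf D=\operatorname{diag}\{a_{\cdot k}/\hat\lambda_k\}$ be the complete-data information. Order the pixels by index set and write $\mathbf H=\mathbf L+\boldsymbol\Delta+\mathbf L'$, with $\boldsymbol\Delta$ block diagonal and $\mathbf L$ strictly block lower triangular. Step 2 adds $(\lambda_k/a_{\cdot k})\,\partial\Phi/\partial\lambda_k$ to $\lambda_k$. The Jacobians of ML-EM and of the sweep at $\hat\lambda$ are therefore

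$$\mathbf M_{\rm EM}=\mathbf I-\mathbf D^{-1}\mathbf H,\qquad \mathbf M=\mathbf I-(\mathbf D+\mathbf L)^{-1}\mathbf H .$$

Put $\|\mathbf M\|_H=\|\mathbf H^{1/2}\mathbf M\mathbf H^{-1/2}\|$. We use two measures of speed:

- The *time constant* is $\tau=-1/\log\rho(\mathbf M)$, with $\tau=0$ if $\rho(\mathbf M)=0$.
- For $\ell\ge1$, the *iteration count* $I(\ell)$ is the least $i$ with $\|\mathbf M^i\|_H\le e^{-\ell}$.

Let $\epsilon$ be the smallest eigenvalue of $\mathbf D^{-1}\mathbf H$. Lemma 1 below shows that $\mathbf H\le\mathbf D$. Hence $\|\mathbf M_{\rm EM}^i\|_H=(1-\epsilon)^i$, and

$$\tau_{\rm EM}\le1/\epsilon\le\tau_{\rm EM}+1,\qquad \ell\,\tau_{\rm EM}\le I_{\rm EM}(\ell)\le1+\ell/\epsilon. \tag{1}$$

For the sweep, define

$$\mathbf B=2\mathbf D-\boldsymbol\Delta+\mathbf L-\mathbf L',\qquad \mathbf T=\mathbf H^{-1/2}\mathbf B\mathbf H^{-1/2}.$$

Since $\mathbf B+\mathbf H=2(\mathbf D+\mathbf L)$,

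$$\mathbf H^{1/2}\mathbf M\mathbf H^{-1/2}=(\mathbf T-\mathbf I)(\mathbf T+\mathbf I)^{-1}. \tag{2}$$

For a complex vector $v$ with $v^*\mathbf Dv=1$, write

$$h=v^*\mathbf Hv,\qquad d=v^*\boldsymbol\Delta v,\qquad \gamma=2-d,\qquad \mathrm i\sigma=v^*(\mathbf L-\mathbf L')v .$$

Then $W(\mathbf T)$ consists of the numbers $q=(\gamma+\mathrm i\sigma)/h$. By Lemma 1 these have positive real part, so $\|\mathbf M\|_H\le1$. Set

$$\psi(q)=\frac{1+|q|^2}{2\operatorname{Re}q}=\frac{h^2+\gamma^2+\sigma^2}{2\gamma h}. \tag{3}$$

If $|q-1|/|q+1|=e^{-1/\tau}$, then $\psi(q)=\coth(1/\tau)\in[\tau,\tau+1]$. Thus

$$\tau_{\rm SAGE}\le\max_{q\in\operatorname{spec}\mathbf T}\psi(q)\le\tau_{\rm SAGE}+1. \tag{4}$$

### D. The Polygon

Let $c_1=0$ and $c_m=\cot(\pi/m)$ for $m\ge2$.

*Definition 2:* $\mathcal P_K$ is the convex hull of the point $2$ and the points

$$\nu_m=\frac{2m-1+\mathrm ic_m}{m},\qquad \bar\nu_m,\qquad 1\le m\le K .$$

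*Lemma 1:* In every regular problem,

$$\epsilon\le h\le1,\qquad (3-h)/2\le\gamma\le2,\qquad |\sigma|\le1 .$$

If $a\ge0$ and $am+b\ge c_m$ for $1\le m\le K$, then for every $\eta>0$,

$$|\sigma|\le a+bd+\eta+\Big(1+\frac1{4\eta}\Big)h. \tag{5}$$

Consequently there is a real $\sigma_0$ with $\gamma+\mathrm i\sigma_0\in\mathcal P_K$ and $|\sigma-\sigma_0|\le2\sqrt h$.

The proof is in Appendix A. Note that $\gamma\ge1$ and $|\sigma_0|\le1/\pi$.

### E. The Largest Loss

Define

$$\Lambda_K=\max\Big\{1,\ \max_{1\le m\le K}\frac{(2m-1)^2+c_m^2}{2m(2m-1)}\Big\}.$$

*Theorem 1:* Every regular problem satisfies

$$\|\mathbf M^i\|_H\le2\exp\Big(-\frac{i\epsilon}{\Lambda_K+4\sqrt\epsilon}\Big),\qquad \tau_{\rm SAGE}\le\frac{\Lambda_K}\epsilon+\frac4{\sqrt\epsilon}.$$

For every $p\ge K$ there are regular problems, with suitable index sets, for which $\epsilon\to0$ and $\tau_{\rm SAGE}/\tau_{\rm EM}\to\Lambda_K$. Moreover, $\Lambda_K=1$ exactly when $K\le19$, and

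$$\sup_K\Lambda_K=\lim_{K\to\infty}\Lambda_K=1+\frac1{4\pi^2}.$$

*Proof:* The function $f(\nu)=|\nu|^2/(2\operatorname{Re}\nu)$ is convex on the right half-plane, so its maximum on $\mathcal P_K$ is $\Lambda_K$. By (3) and Lemma 1, every $q\in W(\mathbf T)$ satisfies

$$\psi(q)\le\frac{f(\gamma+\mathrm i\sigma_0)}h+\frac1{2\gamma}\Big(\frac4{\pi\sqrt h}+4+h\Big)\le\frac{\Lambda_K}\epsilon+\frac4{\sqrt\epsilon}=:\psi_0. \tag{6}$$

The set $\{\operatorname{Re}q>0,\ \psi(q)\le\psi_0\}$ is a closed disc on which $|q-1|/|q+1|\le e^{-1/\psi_0}$. If a closed disc contains $W(\mathbf T)$ and $g$ is analytic near that disc, then $\|g(\mathbf T)\|\le2\max|g|$, the maximum being over the disc [14]. Applying this to the powers of (2) proves the first bound, and (4) gives the second.

We have $f(\nu_1)=1/2$ and $f(\nu_2)=3/4$. For $m\ge3$, $f(\nu_m)>1$ exactly when $2m\sin^2(\pi/m)<1$. This expression decreases for $m\ge3$, and equals $1.029\ldots$ at $m=19$ and $0.978\ldots$ at $m=20$. Finally, $f\le1+1/(4\pi^2)$ on the rectangle $1\le\operatorname{Re}\nu\le2$, $|\operatorname{Im}\nu|\le1/\pi$, and $\nu_m\to2+\mathrm i/\pi$. Attainment is shown in Section III-B. □

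### F. The Largest Gain

The function $\cot(\pi/x)$ is concave for $x>1$, as its Laurent series shows. Hence

$$\tan\arg\nu_m=\frac{c_m}{2m-1}$$

is quasiconcave in $m\ge2$. Its values at $m=12,13,14$ are, to six places, $0.162263$, $0.162286$ and $0.162270$. For $K\ge3$, the smallest sector $|\arg\nu|\le\theta_K$ containing $\mathcal P_K$ therefore has

$$\theta_K=\arg\nu_{\min(K,13)}.$$

Put $\alpha_K=2\theta_K/\pi$. Thus $\alpha_3\approx0.0732$, $\alpha_4\approx0.0903$, and $\alpha_K\approx0.1024$ for all $K\ge13$.

*Theorem 2:* There are absolute constants $C,c>0$ with the following properties. Let $p\ge K\ge3$, $\ell\ge1$ and $\alpha=\alpha_K$. Every regular problem satisfies

$$\tau_{\rm EM}\le C\,p^\alpha(\tau_{\rm SAGE}+1), \tag{7}$$

$$I_{\rm EM}(\ell)\le C\min(p,\ell)^\alpha\,\big(I_{\rm SAGE}(\ell)+\ell\big). \tag{8}$$

For each of (7) and (8), some regular problem with suitable index sets satisfies the reverse inequality with $c$ in place of $C$.

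The terms $+1$ and $+\ell$ matter only when the sweep is already fast. The upper bounds use two lemmas, proved in Appendices B and C.

*Lemma 2:* Let $K\ge3$ and $\kappa,s\ge1$. If $\|\mathbf M^i\|_H\le e^{\kappa-i/s}$ for all $i\ge0$, then $1/\epsilon\le C_0\kappa^{\alpha_K}s$, where $C_0$ is an absolute constant.

*Lemma 3:* If a $p\times p$ matrix $\mathbf X$ has $\|\mathbf X\|\le1$ and finite time constant $\tau$, then $\|\mathbf X^i\|\le e^{4p-i/s}$ for all $i\ge0$, where $s=\lfloor2\tau\rfloor+1$.

*Proof of Theorem 2:* Lemmas 2 and 3 give

$$1/\epsilon\le C_0(4p)^\alpha(2\tau_{\rm SAGE}+1),$$

which proves (7). Now let $I=I_{\rm SAGE}(\ell)$. Then $\tau_{\rm SAGE}\le I/\ell$, so the same bound gives $1/\epsilon\le2C_0(4p)^\alpha(1+I/\ell)$. Also,

$$\|\mathbf M^i\|_H\le e^{-\ell\lfloor i/I\rfloor}\le e^{\ell-i/s},\qquad s=1+I/\ell .$$

Lemma 2 therefore gives $1/\epsilon\le C_0\ell^\alpha(1+I/\ell)$. These two estimates and (1) prove (8). The reverse inequalities are proved in Section IV. □

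Our value of $C_0$ is very large. A slightly larger exponent permits a constant that is useful at practical image sizes.

*Theorem 3:* For every regular problem and every $K$,

$$\tau_{\rm EM}\le1.72\,p^{1/8}(\tau_{\rm SAGE}+101).$$

*Proof:* Apply (5) with $t=\tan\theta_{13}<0.1623$, $(a,b)=(2t,-t)$ and $\eta=0.17-t$. This gives $|\sigma|\le0.17(\gamma+200h)$. Hence

$$\mathbf T+200\mathbf I=\mathbf S^{1/2}(\mathbf I+\mathbf Q)\mathbf S^{1/2},$$

with $\mathbf S$ positive definite, $\mathbf Q$ real and skew, and $\|\mathbf Q\|\le0.17$.

Expand the trace of the eighth power. The terms with an odd number of factors $\mathbf Q$ cancel by transposition. By Hölder's inequality for traces, a term with $j$ such factors has modulus at most $0.17^j\operatorname{tr}\mathbf S^8$. Thus

$$p\,\rho(\mathbf T+200\mathbf I)^8\ge\Big(2-\frac{1.17^8+0.83^8}2\Big)\operatorname{tr}\mathbf S^8\ge0.1316\,\|\mathbf S\|^8 .$$

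Taking $h=\epsilon$ in Lemma 1 gives $\|\mathbf S\|\ge3/(2\epsilon)$. Since $|q|\le2\psi(q)$, (4) gives $\rho(\mathbf T+200\mathbf I)\le2(\tau_{\rm SAGE}+101)$. The claim follows from (1) and $\tfrac43(0.1316)^{-1/8}<1.72$. □

For the $80\times110$ image used in [1], Theorems 1 and 3 confine $\tau_{\rm EM}/\tau_{\rm SAGE}$ to $[0.975,\,5.4]$ in the limit $\epsilon\to0$. This holds for every scanner and every ordering.

### G. Zero Pixels

Suppose that some entries of $\hat\lambda$ vanish, that $e_k(\hat\lambda)<a_{\cdot k}$ for each of them, and that deleting those pixels leaves a regular problem. For both algorithms, the Jacobian row of a zero pixel has the single entry $e_k/a_{\cdot k}$, on the diagonal.

Each time constant is therefore the maximum of its value for the reduced problem and a number common to both algorithms. The upper bounds on time constants in Theorems 1–3 remain valid, with $\epsilon=1-\rho(\mathbf M_{\rm EM})$.

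## III. Example 1: One Bright Detector

### A. Bright and Faint Detectors

In all examples we take $y=\bar y(\mathbf 1)$, so $\hat\lambda=\mathbf 1$. Some detectors have a large integer gain $R$. Any problem can be padded with pixels that are each seen by one private detector without background. Both algorithms solve for these pixels in one step, so padding does not change the rates.

*Lemma 4:* Let $\mathbf H=R\mathbf H_0+\mathbf E$, where $\mathbf H_0,\mathbf E\ge0$ are fixed and $\mathbf E$ is positive definite on $\mathcal N=\ker\mathbf H_0\ne\{0\}$. Suppose that $\mathbf D/R\to\mathbf I$ and $\mathbf B/R\to\mathbf B_0$ as $R\to\infty$. Let $\mathbf G$ be the inverse of the compression of $\mathbf E$ to $\mathcal N$, extended by zero on $\mathcal N^\perp$. Then

$$\tau_{\rm EM}/R\to\|\mathbf G\|,\qquad \tau_{\rm SAGE}/R\to\max_{\nu\in\operatorname{spec}\mathbf G\mathbf B_0}f(\nu),$$

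where $f(\nu)=|\nu|^2/(2\operatorname{Re}\nu)$ and $f(0)=0$.

*Proof:* Block inversion gives $\mathbf H^{-1}\to\mathbf G$. The first limit follows from (1) and $1/\epsilon=\rho(\mathbf H^{-1}\mathbf D)$.

The matrix $\mathbf T/R$ is similar to $\mathbf H^{-1}\mathbf B/R$, which tends to $\mathbf G\mathbf B_0$. Since $\gamma$ is bounded below and $|\sigma|\le1$, the eigenvalues $q$ of $\mathbf T$ lie in a fixed closed sector of half-angle less than $\pi/2$, and their real parts are bounded away from zero. The function $f$ is continuous on that sector, and $\psi(q)/R=f(q/R)+O(1/R)$. Now use (4). □

### B. Attaining the Loss

Take $m\ge3$ pixels in different index sets. One detector sees all of them with gain $R$. Each pixel also has a private detector of gain 1, and there is no background. Then

$$\mathbf H=\frac Rm\mathbf 1\mathbf 1'+\mathbf I,\qquad \mathbf B_0=\Big(2-\frac1m\Big)\mathbf I+\mathbf Z,\qquad Z_{jk}=\frac{\operatorname{sign}(j-k)}m,$$

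and $\mathbf G$ is the orthogonal projection onto $\mathbf 1^\perp$. For the vector $\omega_k=e^{2\pi\mathrm ik/m}$, summing a geometric series gives

$$\mathbf Z\omega=-\mathrm i\,(c_m/m)\,\omega+\text{const}\cdot\mathbf 1. \tag{9}$$

Thus $\bar\nu_m$ is an eigenvalue of $\mathbf G\mathbf B_0$, and $\lim\tau_{\rm SAGE}/\tau_{\rm EM}\ge f(\nu_m)$.

If $K\ge20$, choose $m\le K$ with $f(\nu_m)=\Lambda_K$ and pad. If $K\le19$, use one pixel with a growing background and pad; the two algorithms then have the same rate. This completes the proof of Theorem 1.

### C. Less Informative Hidden Data

ML-SAGE-2 [1] uses single pixels and the update

$$\lambda_k:=\max\{(\lambda_k+z_k)e_k/a_{\cdot k}-z_k,\ 0\},$$

with fixed offsets $0\le z_k\le\min_{n:a_{nk}>0}r_n/a_{nk}$. The choice in [1] is the largest admissible offset.

*Corollary 1:* If the problem is regular and $z_k\le(2\pi^2-1)\hat\lambda_k$ for all $k$, then

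$$\tau_{\text{SAGE-2}}\le\Big(1+\frac1{4\pi^2}\Big)\frac1\epsilon+\frac{62}{\sqrt\epsilon}.$$

With the largest admissible offsets, for every $p\ge100$ divisible by 10 there are regular problems with background fraction tending to $1/11$, $\epsilon\to0$, and $\tau_{\text{SAGE-2}}\ge(p/480)\,\tau_{\rm EM}$.

*Proof:* In $\mathbf M$ and $\mathbf B$, the matrix $\mathbf D$ is replaced by $\mathbf D_z=\operatorname{diag}\{a_{\cdot k}/(\hat\lambda_k+z_k)\}$. We keep the normalization $v^*\mathbf Dv=1$, so $h$ and $\sigma$ are unchanged.

Since $\bar y_n\ge a_{nk}(\hat\lambda_k+z_k)$, we have $\boldsymbol\Delta\le\mathbf D_z$. Hence $\gamma=v^*(2\mathbf D_z-\boldsymbol\Delta)v$ lies between $\min_k\hat\lambda_k/(\hat\lambda_k+z_k)$ and $2$. Under the hypothesis, $\gamma\in[1/(2\pi^2),2]$. The convex function $(\gamma^2+\pi^{-2})/(2\gamma)$ equals $1+1/(4\pi^2)$ at both ends of this interval. Repeating (6) proves the bound.

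For the second claim, take $m=p$ in the example above. Give the bright detector background $pR/10$ and each private detector background $p/10$. Then $z_k=p/10$, $\mathbf H_0=\mathbf 1\mathbf 1'/(1.1p)$, and $\mathbf G$ is a multiple of the projection onto $\mathbf 1^\perp$. Also $\mathbf B_0=\gamma_0\mathbf I+\mathbf Z/1.1$, where

$$0<\gamma_0=\frac2{1+p/10}-\frac1{1.1p}<\frac{20}p .$$

Lemma 4 applies because $\gamma\ge1/(1+p/10)$. By (9), the limiting ratio is at least $(c_p/1.1p)^2/(2\gamma_0)>p/480$. □

Under-relaxation is known to help coordinate ascent in some problems, as [1] notes. Here it shows that less informative hidden data need not be faster, contrary to the general statement in [1, Appendix C]. The argument indicated there treats the eigenvalues of the sweep as real, which they need not be.

## IV. Example 2: Coupled Detectors

We now prove the reverse inequalities in Theorem 2. The idea is to couple many copies of Example 1 so that their slow modes imitate fractional integration.

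### A. Construction

Let $m=\min(K,13)$, $t=\tan\theta_K$ and $\alpha=\alpha_K$. Take $n$ groups of $m$ pixels, with $mn\le p$. Give each group one bright detector that sees its pixels with gain $R$.

List the first pixels of all groups, then the second pixels, and so on, and append any padding to the last of these $m$ classes. Cut the list into $K$ consecutive index sets that refine the classes. We ignore the padding from now on.

The space $\mathcal N$ consists of the vectors that sum to zero on each group. The real and imaginary parts of $\omega$, placed in each group, span a $2n$-dimensional subspace $\mathcal N_1\subset\mathcal N$. By (9), the compression of $\mathbf B_0$ to $\mathcal N_1$ is

$$(2-1/m)(\mathbf I+t\mathbf J), \tag{10}$$

where $\mathbf J$ is real, skew and orthogonal.

Faint detectors can realize any positive definite $\mathbf G$ on $\mathcal N$, up to a scalar. To see this, write $\mathbf G^{-1}=\sum_jg_jg_j'$ with $g_j\in\mathcal N$. For a small $\beta>0$, add detectors without background whose rows are $\mathbf 1/(mn)\pm\beta g_j$. These rows are nonnegative and sum to one, so each new count is 1. Their contribution to $\mathbf H$, compressed to $\mathcal N$, is $2\beta^2\mathbf G^{-1}$.

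### B. Choice of the Coupling

Let $\mathbf U$ be the $n\times n$ lower triangular Toeplitz matrix whose first column lists the Taylor coefficients of $(1-\xi)^{-\alpha}$. All its eigenvalues equal 1. On the unit circle this symbol is integrable, and away from $\xi=1$ it has positive real part and argument at most $\pi\alpha/2=\theta_K$ in modulus. Hence

$$\mathbf U=\mathbf S^{1/2}(\mathbf I+t\mathbf Q)\mathbf S^{1/2},$$

with $\mathbf S$ positive definite and $\mathbf Q$ a real skew contraction.

The number $\mathbf 1'\mathbf U\mathbf 1$ is the coefficient of $\xi^{n-1}$ in $(1-\xi)^{-\alpha-2}$. By log-convexity of the gamma function,

$$\|\mathbf S\|\ge\frac{\mathbf 1'\mathbf U\mathbf 1}n=\frac{\Gamma(n+1+\alpha)}{\Gamma(n+1)\Gamma(2+\alpha)}\ge\frac{n^\alpha}{1+\alpha}>0.9\,n^\alpha .$$

The Halmos-type dilation

$$\begin{bmatrix}\mathbf Q&(\mathbf I+\mathbf Q^2)^{1/2}\\-(\mathbf I+\mathbf Q^2)^{1/2}&-\mathbf Q\end{bmatrix}$$

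is real, skew and orthogonal, so it is orthogonally similar to $\mathbf J$. There is therefore an isometry $\mathbf V:\mathbb R^n\to\mathcal N_1$ with $\mathbf V'\mathbf J\mathbf V=\mathbf Q$.

Put $\mathbf X=\mathbf V\mathbf S^{1/2}$ and $\mathbf G=\mathbf X\mathbf X'$. By (10), $\mathbf X'\mathbf B_0\mathbf X=(2-1/m)\mathbf U$. Thus every nonzero eigenvalue of $\mathbf G\mathbf B_0$ equals $2-1/m$, where $f<1$, while $\|\mathbf G\|=\|\mathbf S\|>0.9n^\alpha$.

Add to $\mathbf G$ a small multiple of the projection onto $\mathcal N$, making it positive definite there. The eigenvalues of $\mathbf G\mathbf B_0$ stay in a fixed sector on which $f$ is continuous, so both strict inequalities persist. For large $R$, Lemma 4 then gives a regular problem with

$$\tau_{\rm EM}\ge0.9\,n^\alpha(\tau_{\rm SAGE}+1). \tag{11}$$

### C. Convergence Rates

Taking $n=\lfloor p/m\rfloor\ge p/26$ in (11) reverses (7).

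To reverse (8), take $n=\min(\lfloor p/m\rfloor,\lfloor\ell\rfloor)\ge\min(p,\ell)/26$. Apply Lemma 3 to the $mn\le13\ell$ pixels that are not padding. It gives

$$I_{\rm SAGE}(\ell)+\ell\le109\,\ell\,(\tau_{\rm SAGE}+1).$$

Together with (11) and $I_{\rm EM}(\ell)\ge\ell\,\tau_{\rm EM}$, this completes the proof of Theorem 2.

## V. Discussion

The similarity of ML-SAGE-1 and ML-EM observed in [1] reflects the structure of the Poisson model. Near a regular maximizer of an ill-conditioned problem, no fixed ordering makes the sweep appreciably slower than ML-EM. It can be faster by an unbounded factor only if both the image size and the requested accuracy grow, and then only with exponent about one tenth. Any local acceleration beyond these limits must come from another source, such as the choice of hidden data.

The two thresholds describe different features of the same polygon. With at most 19 index sets, it lies in the disc $|\nu-1|\le1$, and nothing is lost to leading order. Beyond 13 index sets its angle stops growing, so finer partitions do not improve the order of the best possible gain.

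All results here concern the linearized, unpenalized iteration and the worst initial error. They do not address early iterations far from $\hat\lambda$, or smoothness penalties, whose Hessians lack the detector decomposition used below. For $K=2$, the upper bounds of Theorem 2 hold with exponent $\alpha_3$ because $\mathcal P_2\subset\mathcal P_3$, but we do not claim that they are sharp.

## Appendix A: Proof of Lemma 1

*Reduction to one detector.* Put $w_{nk}=a_{nk}\hat\lambda_k/\bar y_n(\hat\lambda)$ and $u_k=v_k/\hat\lambda_k$. Stationarity gives $a_{\cdot k}\hat\lambda_k=\sum_ny_nw_{nk}$. For a fixed detector $n$, define

$$w_j=\sum_{k\in S^j}w_{nk},\qquad x_j=\sum_{k\in S^j}w_{nk}u_k,\qquad N_n=\sum_kw_{nk}|u_k|^2,$$

and omit the indices $j$ with $w_j=0$. Since $\sum_jw_j\le1$, the Cauchy–Schwarz inequality gives

$$N_n\ge\sum_j|x_j|^2/w_j\ge\Big(\sum_j|x_j|\Big)^2. \tag{12}$$

The Hessian has entries $H_{kl}=\sum_ny_na_{nk}a_{nl}/\bar y_n^2$. Therefore the numbers $1,h,d,\sigma$ are the sums over $n$, with weights $y_n$, of

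$$N_n,\qquad h_n=\Big|\sum_jx_j\Big|^2,\qquad d_n=\sum_j|x_j|^2,\qquad \sigma_n=2\sum_{j<l}\operatorname{Im}(\bar x_lx_j).$$

Geometrically, $|\sigma_n|$ is four times the modulus of the signed area enclosed by the path with edges $x_j$ and its closing chord.

By (12), $h_n\le N_n$ and $|\sigma_n|\le N_n$. Also

$$2d_n\le\Big(\sum_j|x_j|\Big)^2+h_n\le N_n+h_n .$$

Summing over $n$ proves the first assertions of the lemma.

*A path inequality.* If $\phi_j>0$ and $\phi=\sum_j\phi_j<\pi$, then

$$|\sigma_n|\le\sum_j\cot\phi_j\,|x_j|^2-\cot\phi\;h_n. \tag{13}$$

For one edge both sides vanish. For two edges, the right side minus $\pm\sigma_n$ is a Hermitian form. Its diagonal entries are

$$\frac{\sin\phi_2}{\sin\phi_1\sin\phi},\qquad\frac{\sin\phi_1}{\sin\phi_2\sin\phi},$$

and its off-diagonal entry has modulus $1/\sin\phi$. The form is therefore nonnegative. The general case follows by induction, replacing the first two edges and angles by their sums.

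*Choice of angles.* Let $a_\eta=a+\eta>0$ and $\phi_j=g(w_j)$, where

$$g(w)=\operatorname{arccot}(a_\eta/w+b)\in(0,\pi),\qquad g(0)=0 .$$

This function is continuous and increasing, with

$$\frac{dg}{dw}=\frac{a_\eta}{w^2+(a_\eta+bw)^2}.$$

Maximize $\sum_jg(w_j)$ over $K$ nonnegative weights with sum at most 1, and choose a maximizer with the fewest positive weights. Its weights sum to 1, and $dg/dw$ takes the same value at all the positive ones.

The denominator of $dg/dw$ is a quadratic polynomial. Two unequal positive weights would thus have the form $w_0\pm x$, where $w_0$ is its vertex. But $g(w_0+x)+g(w_0-x)$ does not depend on $x$. We could increase $x$ until one weight vanished, contradicting minimality. Hence the positive weights are equal, and for some $m\le K$,

$$\phi\le m\operatorname{arccot}(a_\eta m+b)\le m\operatorname{arccot}(c_m+\eta m).$$

If $m=1$, this gives $\phi\le\pi/2$. If $m\ge2$, write $\operatorname{arccot}(c_m+\eta m)=\pi/m-\chi$. Then $0<\chi<\pi/2$ and

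$$\cot\chi=c_m+\frac{1+c_m^2}{\eta m}\le\frac m\pi+\frac m{4\eta}.$$

Since $1/\chi\le1+\cot\chi$, we get $1/(m\chi)\le1+1/(4\eta)$. In both cases $\phi<\pi$ and

$$-\cot\phi\le\frac1{\pi-\phi}\le1+\frac1{4\eta}.$$

Now (12) and (13) give

$$|\sigma_n|\le a_\eta N_n+bd_n+\Big(1+\frac1{4\eta}\Big)h_n .$$

Summing over $n$ proves (5).

Finally, the admissible pairs $(a,b)$ describe exactly the lines $a+bd$ lying above the points $(0,0)$ and $(1/m,c_m/m)$, $1\le m\le K$. Their infimum is the height of $\mathcal P_K$ above the point $2-d$. Taking $\eta=\sqrt h/2$ shows that $|\sigma|$ exceeds this height by at most $\sqrt h+h\le2\sqrt h$. □

## Appendix B: Proof of Lemma 2

Write $\theta=\theta_K\in[0.1149,0.161]$ and $\alpha=2\theta/\pi$. Define

$$\mathbf F(w)=(\mathbf T+\mathbf I)(\mathbf I-w\mathbf T)^{-1}.$$

Since $\gamma\ge1$, we have $\|\mathbf F(0)\|\ge1/\epsilon$. We bound $\mathbf F$ in two regions and interpolate.

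*Near the origin.* Let $\widetilde{\mathbf M}$ be the matrix in (2), and let $\xi=(1-w)/(1+w)$. Then

$$\mathbf F(w)=2(1+w)^{-1}(\xi\mathbf I-\widetilde{\mathbf M})^{-1}.$$

If $|w|\le1/(8s)$, then $|\xi|\ge e^{-1/(2s)}$. By the hypothesis, the Neumann series converges there. Thus $\mathbf F$ is analytic and

$$\|\mathbf F(w)\|\le16\,s\,e^\kappa,\qquad |w|\le1/(8s). \tag{14}$$

*Outside the sector.* For $q\in W(\mathbf T)$, Lemma 1 gives $|\sigma|\le\gamma\tan\theta+2\sqrt h$ and $|q|\le\sqrt2\,\gamma/h$. Hence

$$|\arg q|\le\theta+3|q|^{-1/2}.$$

For $0<|w|\le1$, put $\vartheta(w)=|\arg w|-\theta-5|w|^{1/2}$, and suppose that $\vartheta>0$. If $|wq|<1/2$, then $|1-wq|>1/2$. Otherwise $|q|^{-1/2}\le\sqrt{2|w|}$, so $wq$ makes an angle of at least $\vartheta$ with the positive axis. In both cases $|1-wq|\ge\vartheta/(2\pi)$.

It follows that $\|(\mathbf I-w\mathbf T)^{-1}\|\le2\pi/\vartheta$. Since $w\mathbf F(w)=(1+w)(\mathbf I-w\mathbf T)^{-1}-\mathbf I$,

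$$\|\mathbf F(w)\|\le\frac{16}{\vartheta(w)\,|w|}. \tag{15}$$

*Interpolation.* Set $R_0=10^{-7}/s$ and $\delta=R_0(2\kappa)^{-\alpha}$. On the truncated sector $|\arg u|\le\theta$, $|u|\le R_0$, define

$$w(u)=(u-\delta)\exp(200\sqrt u).$$

The exponential has modulus between 1 and 1.07, so (14) applies throughout.

Consider the upper edge $u=xe^{\mathrm i\theta}$, and write $\arg(u-\delta)=\theta+\beta$. Then $|u-\delta|\sin\beta=\delta\sin\theta$. The exponential adds an argument between $11\sqrt x$ and $0.01$. There are two cases.

- If $x\ge\delta$, then $5|w|^{1/2}\le7.5\sqrt x$ and $\theta+\beta\le(\pi+\theta)/2$. Hence $\vartheta(w)\ge\beta$.
- If $x<\delta$, then $|\arg w|\ge\pi/2$. Hence $\vartheta(w)\ge1$.

In either case $\vartheta|w|\ge\delta\sin\theta$, and the lower edge is symmetric. By (15), $\|\mathbf F(w(u))\|\le150/\delta$ on both edges. On the arc $|u|=R_0$, (14) gives the bound $(150/\delta)e^\kappa$.

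The map $u\mapsto(u/R_0)^{1/\alpha}$ takes the truncated sector onto the right half of the unit disc, and takes $\delta$ to $1/(2\kappa)$. The harmonic measure of the arc at $\delta$ is therefore

$$\frac4\pi\arctan\frac1{2\kappa}<\frac1\kappa .$$

The function $\log\|\mathbf F(w(u))\|$ is subharmonic, so its value at $\delta$ is at most the average of these logarithmic boundary bounds against harmonic measure [15, Ch. 4]. Since $w(\delta)=0$,

$$\frac1\epsilon\le\|\mathbf F(0)\|\le\frac{150e}\delta\le C_0\,\kappa^\alpha s .\qquad\square$$

## Appendix C: Proof of Lemma 3

The contraction $\mathbf X^s$ has spectral radius at most $e^{-2}$. In Schur form it is the sum of a diagonal matrix of norm at most $e^{-2}$ and a strictly triangular matrix of norm at most 2. Any product containing $p$ strictly triangular factors vanishes. Therefore

$$\|\mathbf X^{sk}\|\le\sum_{j<p}\binom kj2^je^{-2(k-j)}\le(2e^2)^p(2e^{-2})^k\le e^{3p-k}.$$

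Take $k=\lfloor i/s\rfloor$ and use $\|\mathbf X\|\le1$. □
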